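# A Short Convergence Proof for the Derivative-Free Geometric Algorithm on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Derivative-Free Geometric Algorithm (DFGA) of Chen, Xi and Zhang is an interpolation-based trust region method for minimizing a function on the unit sphere. We give a short, self-contained proof of its convergence theorem under the original assumptions: the objective has a Lipschitz continuous gradient, the model Hessians are bounded, and the run is infinite. The proof measures progress by the trust region radii instead of the steps, using one potential that eventually decreases at accepted and rejected steps alike. It shows that the projected gradients are square summable. If the Łojasiewicz property holds at an accumulation point, a single integral inequality for the potential gives both convergence of the iterates and their linear or sublinear rate. The rate counts every iteration, so the original hypothesis that all iterations are successful is not needed.

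**AMS subject classifications:** 65K05, 90C30, 90C56

**Key words:** Derivative-free optimization, spherical optimization, trust region method, potential function, Łojasiewicz property, convergence rate.

## 1 Introduction

This paper concerns the problem

$$
\min f(\mathbf x)\qquad\text{s.t. }\ \mathbf x\in\mathcal S^{n-1}:=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|=1\},\tag{1.1}
$$

where $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. The objective is continuously differentiable and $\nabla f$ is Lipschitz continuous on the sphere, but an algorithm may use only values of $f$. Examples of (1.1) arise in facility location, tensor eigenvalue computation and hypergraph partitioning; see [7].

Model-based derivative-free methods replace the objective by an interpolating polynomial and minimize it in a trust region [9]. Chen, Xi and Zhang [7] adapted this approach to (1.1) by interpolating in a chart centered at the current iterate. For the resulting algorithm, DFGA, they proved three statements under a uniform bound on the model Hessians [7, Theorems 4.2–4.4]. First, some subsequence of the iterates converges to a stationary point. Second, if the Łojasiewicz property holds at that point, the iterates converge along a path of finite length. Third, if moreover all iterations are successful, the convergence is R-linear or R-sublinear according to the Łojasiewicz exponent. Their proof, the only one known to us, passes through ten lemmas on the model and the iteration.

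The tools we use have a long history. Łojasiewicz arguments for finite length and for rates were developed by Absil, Mahony and Andrews [1] and by Attouch and Bolte [2]. They have been applied to trust region methods with derivatives [13] and to finite-difference methods [11]. Potentials that combine the objective with the squared radius come from the analysis of stochastic trust region methods [3, 6]; recent deterministic uses include [10, 16]. A short complexity analysis of model-based methods is given in [5]. We also borrow the idea of applying the Łojasiewicz inequality to an objective augmented by a square [12, 15], and that of controlling the steps through an auxiliary sequence [14].

Our contribution is to combine these tools so that much of the analysis in [7] becomes unnecessary. Let $s_k$ be the larger of the tentative and the actual radius at iteration $k$. We construct a positive potential $E_k$ such that, for all large $k$,

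$$
E_k-E_{k+1}\ge s_k^2,\qquad \|(I-\mathbf x_k\mathbf x_k^T)\nabla f(\mathbf x_k)\|\le Cs_k,\qquad \|\mathbf x_{k+1}-\mathbf x_k\|\le s_k .
$$

These inequalities do not distinguish accepted steps from rejected ones, and they shorten the proof in three ways.

- Global convergence follows by summation. There is no need to sum over runs of unsuccessful iterations or to argue by contradiction, as in [7, Lemmas 4.5 and 4.6].
- The step length is only bounded from above. The estimates [7, (3.15), (3.16) and Lemma 4.8], which relate it to the model decrease and the gradient, are not needed.
- Finite length and both rates come from one inequality, (4.7) below, used with two exponents.

Under the assumptions of [7], the conclusions are also stronger. The projected gradients are square summable, and the rates under the Łojasiewicz property hold with unsuccessful iterations included. Every estimate we need, including the interpolation error bound, is proved below.

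Section 2 treats the chart. Section 3 recalls DFGA and proves two estimates for its models. Section 4 contains the convergence analysis, and Section 5 concludes.

## 2 Geometry of the chart

Denote the projected gradient by

$$
G(\mathbf x):=(I-\mathbf x\mathbf x^T)\nabla f(\mathbf x).
$$

A point $\mathbf x\in\mathcal S^{n-1}$ is *stationary* if $G(\mathbf x)=\mathbf 0$. Both factors of $G$ are bounded and Lipschitz continuous on the sphere. Hence there is $L>0$ such that

$$
\|G(\mathbf x)\|\le L,\qquad\|G(\mathbf x)-G(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|\qquad(\mathbf x,\mathbf y\in\mathcal S^{n-1}).
$$

Given $\mathbf x\in\mathcal S^{n-1}$, let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf x^\perp$, so that $\|Q^TG(\mathbf x)\|=\|G(\mathbf x)\|$. DFGA uses the inverse chart and the local objective

$$
\varphi_{\mathbf x}^{-1}(\mathbf z):=\frac{(4-\|\mathbf z\|^2)\mathbf x+4Q\mathbf z}{4+\|\mathbf z\|^2},\qquad \widehat f_{\mathbf x}:=f\circ\varphi_{\mathbf x}^{-1}\qquad(\mathbf z\in\mathbb R^{n-1}).
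$$

The next estimates are of a standard type for retractions [4].

**Lemma 2.1.** *For all $\mathbf x\in\mathcal S^{n-1}$ and $\mathbf z\in\mathbb R^{n-1}$,*

$$
\|\varphi_{\mathbf x}^{-1}(\mathbf z)-\mathbf x\|\le\|\mathbf z\|,\qquad |\widehat f_{\mathbf x}(\mathbf z)-f(\mathbf x)-G(\mathbf x)^TQ\mathbf z|\le L\|\mathbf z\|^2 .
$$

*Proof.* Write $\mathbf z=\|\mathbf z\|\mathbf u$ with $\|\mathbf u\|=1$, and let $\mathbf c(t)=\varphi_{\mathbf x}^{-1}(t\mathbf u)$ for $t\ge0$. Identify the orthonormal pair $(\mathbf x,Q\mathbf u)$ with $(1,\mathrm i)$ in $\mathbb C$. Then

$$
\mathbf c(t)=\frac{2+\mathrm it}{2-\mathrm it},\qquad \mathbf c'(t)=\frac{4\mathrm i}{(2-\mathrm it)^2},\qquad \mathbf c''(t)=\frac{-8}{(2-\mathrm it)^3}.
$$

Both derivatives have norm at most $1$, so $\|\mathbf c(t)-\mathbf x\|\le t$ and $\|\mathbf c'(t)-Q\mathbf u\|\le t$. The first of these is the first claim. Since $\mathbf c'$ is tangent to the sphere, $(f\circ\mathbf c)'(t)=G(\mathbf c(t))^T\mathbf c'(t)$, which differs from $G(\mathbf x)^TQ\mathbf u$ by at most $2Lt$. Integrating over $[0,\|\mathbf z\|]$ gives the second claim. ∎

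## 3 The algorithm and its models

### 3.1 Interpolation

Let $\mathcal B(\Delta):=\{\mathbf z\in\mathbb R^{n-1}:\|\mathbf z\|\le\Delta\}$. The models of DFGA are quadratics

$$
m(\mathbf z)=m(\mathbf 0)+\mathbf g^T\mathbf z+\tfrac12\mathbf z^TH\mathbf z
$$

that agree with $\widehat f_{\mathbf x}$ on a set $\mathcal Z=\{\mathbf z^1,\dots,\mathbf z^p\}$, where $p=2n-1$. We use only the following part of the definition of $\Lambda$-poisedness in $\mathcal B(\Delta)$; see [9] and [7, §3.1]. The set $\mathcal Z$ lies in $\mathcal B(\Delta)$, and each $\mathbf z\in\mathcal B(\Delta)$ can be written as

$$
\mathbf z=\sum_{i=1}^p\lambda_i\mathbf z^i,\qquad\text{with}\quad\sum_{i=1}^p\lambda_i=1\quad\text{and}\quad\max_i|\lambda_i|\le\Lambda.\tag{3.1}
$$

This is enough for the usual error bounds [9].

**Lemma 3.1.** *Suppose that $m$ agrees with $\widehat f_{\mathbf x}$ on a set that is $\Lambda$-poised in $\mathcal B(\Delta)$, where $\Delta>0$, and that $\|H\|\le M$. Put $\kappa:=(p\Lambda+1)(L+M/2)$. Then, for all $\mathbf d\in\mathcal B(\Delta)$,*

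$$
\|G(\mathbf x)\|\le\|\mathbf g\|+\kappa\Delta,\qquad|\widehat f_{\mathbf x}(\mathbf d)-f(\mathbf x)-m(\mathbf d)+m(\mathbf 0)|\le\kappa\Delta^2 .
$$

*Proof.* Put $A=L+M/2$, $e=\widehat f_{\mathbf x}-m$ and $\mathbf v=Q^TG(\mathbf x)-\mathbf g$. By Lemma 2.1, the affine function $\ell(\mathbf z)=e(\mathbf 0)+\mathbf v^T\mathbf z$ satisfies $|e-\ell|\le A\Delta^2$ on $\mathcal B(\Delta)$. Since $e$ vanishes on $\mathcal Z$, we have $|\ell(\mathbf z^i)|\le A\Delta^2$, and (3.1) gives

$$
\Delta\|\mathbf v\|\le\max_{\mathcal B(\Delta)}|\ell|\le p\Lambda A\Delta^2 .
$$

This proves the first bound. The second is $|e(\mathbf d)-e(\mathbf 0)|\le|e(\mathbf d)-\ell(\mathbf d)|+|\mathbf v^T\mathbf d|\le\kappa\Delta^2$. ∎

### 3.2 The trust region iteration

Fix positive parameters $\Lambda$, $\eta<1<\eta_1$, $\gamma_1<1<\gamma_2$, $\tau_0\le\tau$, $\varrho<\widetilde\Delta_0\le\Delta_{\max}$ and $c_1\le1$, together with a starting point $\mathbf x_0\in\mathcal S^{n-1}$. We omit the rules for choosing sample points, which play no role in the proof.

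**Algorithm 3.1** (iteration $k$ of DFGA [7]).

**Step 1.** Build a model $m_k$ interpolating $\widehat f_{\mathbf x_k}$ on a set $\mathcal Z_k$, with gradient $\mathbf g_k$ at $\mathbf 0$ and Hessian $H_k$. Set $\Delta_k=\min\{\widetilde\Delta_k,\tau\|\mathbf g_k\|\}$. If this value is at most $\varrho$, revise $\mathcal Z_k$, $m_k$ and $\Delta_k$ so that $\mathcal Z_k$ is $\Lambda$-poised in $\mathcal B(\Delta_k)$ and

$$
\Delta_k=\min\big\{\max\{\tau_k\|\mathbf g_k\|,\widetilde\Delta_k\},\ \tau\|\mathbf g_k\|\big\}.\tag{3.2}
$$

**Step 2.** Find $\mathbf d_k\in\mathcal B(\Delta_k)$ whose predicted decrease $P_k:=m_k(\mathbf 0)-m_k(\mathbf d_k)$ is at least $c_1$ times that of the Cauchy point. The Cauchy point is the minimizer of $m_k$ in $\mathcal B(\Delta_k)$ along the direction $-\mathbf g_k$.

**Step 3.** Compute $\rho_k=(f(\mathbf x_k)-\widehat f_{\mathbf x_k}(\mathbf d_k))/P_k$.

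- If $\rho_k\ge\eta$, the iteration is *successful*. Set $\mathbf x_{k+1}=\varphi_{\mathbf x_k}^{-1}(\mathbf d_k)$ and $\tau_{k+1}=\tau_k$, and choose $\widetilde\Delta_{k+1}\in[\Delta_k,\min\{\gamma_2\Delta_k,\Delta_{\max}\}]$.
- Otherwise set $\mathbf x_{k+1}=\mathbf x_k$ and $\widetilde\Delta_{k+1}=\gamma_1\Delta_k$. Set $\tau_{k+1}=\tau_k/\eta_1$ if $\Delta_k>\widetilde\Delta_k$, and $\tau_{k+1}=\tau_k$ if not.

As in [7], the analysis concerns an infinite run, in which every step is completed and every $\Delta_k$ is positive. The wording of Step 1 in [7] also mentions choosing $\Delta_k\le\widetilde\Delta_k$, although its analysis allows (3.2) to exceed $\widetilde\Delta_k$. We allow this too, so both readings are covered.

Call an iteration *poised* if it executes the revision in Step 1. Any other iteration has $\varrho<\Delta_k\le\widetilde\Delta_k$. Every iteration satisfies $0<\Delta_k\le\tau\|\mathbf g_k\|$. Since $\tau_k\le\tau$, a poised iteration also satisfies

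$$
\tau_k\|\mathbf g_k\|\le\Delta_k\le\max\{\tau_k\|\mathbf g_k\|,\widetilde\Delta_k\}.\tag{3.3}
$$

The classical Cauchy estimate [8] takes the following form.

**Lemma 3.2.** *If $\|H_k\|\le M$, then $P_k\ge b\|\mathbf g_k\|\Delta_k$, where $b:=c_1/(2+2\tau M)$.*

*Proof.* The number $t=\Delta_k/(1+\tau M)$ satisfies $t\le\Delta_k$ and $Mt\le\|\mathbf g_k\|$. Comparing the Cauchy point with $-t\mathbf g_k/\|\mathbf g_k\|$ gives $P_k\ge c_1(t\|\mathbf g_k\|-\frac12Mt^2)\ge\frac12c_1t\|\mathbf g_k\|$. ∎

## 4 Convergence analysis

We make the same assumption as [7].

**Assumption 4.1.** *The model Hessians are uniformly bounded: $\|H_k\|\le M$ for all $k$.*

The first lemma condenses the argument of [7, Lemmas 4.3 and 4.4].

**Lemma 4.1.** *Under Assumption 4.1, $\tau_k$ equals a constant $\tau_\infty>0$ for all large $k$.*

*Proof.* Suppose $\tau_{k+1}\ne\tau_k$. Then $\rho_k<\eta$ and $\Delta_k>\widetilde\Delta_k$. The iteration is therefore poised, and $\Delta_k=\tau_k\|\mathbf g_k\|$ by (3.3). Lemmas 3.2 and 3.1 give

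$$
(1-\eta)b\|\mathbf g_k\|\Delta_k\le(1-\rho_k)P_k\le\kappa\Delta_k^2=\kappa\tau_k\|\mathbf g_k\|\Delta_k .
$$

Thus $\tau_k$ can change only while $\tau_k\ge(1-\eta)b/\kappa$. Each change divides it by $\eta_1>1$, so there are finitely many changes. ∎

The values $f(\mathbf x_k)$ are nonincreasing and bounded below, so they have a limit $f_\infty$. Define

$$
s_k:=\max\{\Delta_k,\widetilde\Delta_k\},\qquad E_k:=\alpha\,(f(\mathbf x_k)-f_\infty)+\beta\widetilde\Delta_k^2>0,
$$

where $\beta:=1/(1-\gamma_1^2)>1$ and $\alpha:=\tau(1+\beta\gamma_2^2)/(\eta b)$. By Lemma 2.1,

$$
\|\mathbf x_{k+1}-\mathbf x_k\|\le s_k\qquad\text{for all }k.\tag{4.1}
$$

**Lemma 4.2.** *Under Assumption 4.1, we have $\sum_ks_k^2<\infty$ and $E_k\to0$. Moreover, with $C:=1/\tau_\infty+\kappa$, all large $k$ satisfy*

$$
E_k-E_{k+1}\ge s_k^2\qquad\text{and}\qquad\|G(\mathbf x_k)\|\le Cs_k.\tag{4.2}
$$

*Proof.* Let $k$ be so large that $\tau_k=\tau_\infty$. If the iteration is successful, Lemma 3.2 gives $f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\eta P_k\ge(\eta b/\tau)\Delta_k^2$. Hence

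$$
E_k-E_{k+1}\ge(1+\beta\gamma_2^2)\Delta_k^2+\beta\widetilde\Delta_k^2-\beta\gamma_2^2\Delta_k^2\ge s_k^2 .
$$

If it is unsuccessful, then $\tau_{k+1}=\tau_k$ forces $\Delta_k\le\widetilde\Delta_k=s_k$. Hence

$$
E_k-E_{k+1}=\beta(\widetilde\Delta_k^2-\gamma_1^2\Delta_k^2)\ge s_k^2 .
$$

Summation gives $\sum_ks_k^2<\infty$, so $s_k\to0$ and $E_k\to0$. In particular, for large $k$ we have $\Delta_k\le\varrho$ and the iteration is poised. Lemma 3.1 and (3.3) then give $\|G(\mathbf x_k)\|\le\|\mathbf g_k\|+\kappa\Delta_k\le Cs_k$. ∎

**Theorem 4.1.** *Under Assumption 4.1, every infinite run of DFGA satisfies*

$$
\sum_{k=0}^\infty\|G(\mathbf x_k)\|^2<\infty .
$$

*In particular, the iterates have an accumulation point, and every accumulation point is stationary.*

*Proof.* The sum is finite by Lemma 4.2. The rest follows because the sphere is compact and $G$ is continuous. ∎

### 4.1 Convergence and rates under the Łojasiewicz property

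**Definition 4.1.** The *Łojasiewicz property* holds at a stationary point $\mathbf x_*$ with exponent $\theta\in[\frac12,1)$ if there are $\mu,r>0$ such that

$$
|f(\mathbf x)-f(\mathbf x_*)|^\theta\le\mu\|G(\mathbf x)\|\qquad\text{for all }\mathbf x\in\mathcal S^{n-1}\text{ with }\|\mathbf x-\mathbf x_*\|<r.\tag{4.3}
$$

**Theorem 4.2.** *Suppose that Assumption 4.1 holds for an infinite run of DFGA, and that the Łojasiewicz property holds with exponent $\theta$ at an accumulation point $\mathbf x_*$ of the iterates. Then*

$$
\sum_{k=0}^\infty\|\mathbf x_{k+1}-\mathbf x_k\|<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\mathbf x_k=\mathbf x_*.\tag{4.4}
$$

*Furthermore, there are $\Gamma>0$ and $\sigma\in(0,1)$ such that, for all $k\ge1$,*

$$
\|\mathbf x_k-\mathbf x_*\|\le\begin{cases}\Gamma\sigma^k,&\text{if }\theta=\frac12,\\[2pt] \Gamma k^{-\frac{1-\theta}{2\theta-1}},&\text{if }\theta\in(\frac12,1).\end{cases}\tag{4.5}
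$$

*Proof.* By continuity, $f(\mathbf x_*)=f_\infty$. Choose $k_0$ so that (4.2) and $s_k\le1$ hold for all $k\ge k_0$.

Consider any $k\ge k_0$ with $\|\mathbf x_k-\mathbf x_*\|<r$. The subadditivity of $t\mapsto t^\theta$, together with (4.3), (4.2) and $2\theta\ge1$, gives

$$
E_k^\theta\le\alpha^\theta\mu\|G(\mathbf x_k)\|+\beta^\theta s_k^{2\theta}\le Ks_k,\qquad K:=\alpha^\theta\mu C+\beta^\theta.\tag{4.6}
$$

On the interval $[E_{k+1},E_k]$ we therefore have $Kt^{-\theta}\ge1/s_k$. This interval has length at least $s_k^2$, so

$$
s_k^{2-q}\le K^q\int_{E_{k+1}}^{E_k}t^{-q\theta}\,\mathrm dt\qquad(q=1,2).\tag{4.7}
$$

*The case $q=1$ bounds the length of the path.* With $\psi(t):=Kt^{1-\theta}/(1-\theta)$, it reads $s_k\le\psi(E_k)-\psi(E_{k+1})$. Put

$$
V_k:=\|\mathbf x_k-\mathbf x_*\|+\psi(E_k).
$$

By (4.1), we have $V_{k+1}\le V_k$ whenever $k\ge k_0$ and $V_k<r$. Since $\mathbf x_*$ is an accumulation point and $E_k\to0$, we also have $\liminf_kV_k=0$. Thus $V_{k_1}<r$ for some $k_1\ge k_0$, and from that index on $V_k$ is nonincreasing with limit $0$. Consequently $\mathbf x_k\to\mathbf x_*$, and (4.7) holds for every $k\ge k_1$. Summing it gives

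$$
\|\mathbf x_k-\mathbf x_*\|\le\sum_{j\ge k}\|\mathbf x_{j+1}-\mathbf x_j\|\le\psi(E_k)\qquad(k\ge k_1).\tag{4.8}
$$

This proves (4.4).

*The case $q=2$ bounds the number of iterations.* The left side of (4.7) is now $1$, so summation gives

$$
k-k_1\le K^2\int_{E_k}^{E_{k_1}}t^{-2\theta}\,\mathrm dt\qquad(k>k_1).
$$

Evaluating the integral, we obtain

$$
E_k\le E_{k_1}\mathrm e^{-(k-k_1)/K^2}\quad\text{if }\theta=\tfrac12,\qquad E_k\le\left(\frac{K^2}{(2\theta-1)(k-k_1)}\right)^{\frac1{2\theta-1}}\quad\text{if }\theta>\tfrac12 .
$$

Substitution in (4.8) proves (4.5) for $k>2k_1$, with $\sigma=\mathrm e^{-1/(2K^2)}$. Enlarging $\Gamma$ covers the finitely many remaining indices. ∎

Theorem 4.1 contains [7, Theorem 4.2], and Theorem 4.2 contains [7, Theorems 4.3 and 4.4]. The bounds in (4.5) decrease with $k$, so they remain valid if the unsuccessful iterations are deleted and the iterates are renumbered.

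## 5 Conclusions

For a Lipschitz continuous gradient and bounded model Hessians, the convergence theory of DFGA reduces to the inequalities (4.1) and (4.2). They give square summability of the projected gradients directly. When the Łojasiewicz property holds at an accumulation point, they also give (4.7), and with it finite length and rates that count every iteration. As in [7], the rates are stated in iterations; we have not bounded the number of function evaluations spent revising the model in Step 1.
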